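# Minimal Realizations of Nonlinear Structured Dynamical Systems with a Scalar Memory Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods for nonlinear structured systems estimate the order of a reduced model from the rank of a projected matrix. We determine when such a rank is the true minimal order. We consider analytic systems $x=k*f(x,u)$, $y=h(x)$, started at an equilibrium, where $k$ is any nonzero scalar kernel with an absolutely convergent Laplace transform. Suppose that this transform is transcendental. Then, among systems whose Jacobian avoids a finite set of eigenvalues, the minimal order of an exact model is a matrix rank, a Petrov–Galerkin projection attains it, and minimal models are unique up to a *linear* change of coordinates. No eigenvalue is excluded if the kernel has a dead time, or if its transform is not algebraic over the exponential polynomials. If the transform is algebraic, as for ordinary differential equations, the rank formula and the uniqueness both fail, whichever finite set is excluded. We also give a randomized algorithm that computes the projection with at most $2n+2$ linear solves for a polynomial system of order $n$.

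## 1 Introduction

Model order reduction (MOR) of linear systems rests on Kalman's theorem [3]. Removing the unreachable and unobservable states gives a model of minimal order, and this model is unique up to a change of basis. For this reason, the rank of a Loewner matrix measures the complexity of a linear system [4].

Interpolatory projection has been extended to structured systems, such as time-delay and fractional-order systems [5]. Benner, Goyal, and Pontes Duff [2] connected it with reachable and observable subspaces and left minimality as a conjecture. In [1], the same authors treat polynomial nonlinearities. They attach an independent frequency to each resolvent in a Volterra kernel, sample the resulting vectors, and estimate the complexity of the system by a rank. Whether such a rank can be the minimal order is not settled there.

Classical realization theory suggests that it cannot. Bilinear systems have a Kalman theory [8], but minimal realizations of general nonlinear systems are unique only up to nonlinear transformations [6, 7]. Exact linear reductions [9, 10] therefore need not be minimal. For instance, the system

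$$
\dot x_1=-x_1+u,\qquad \dot x_2=-2x_2+2x_1u,\qquad \dot x_3=-x_3+x_2-x_1^2,\qquad y=x_3 \tag{1}
$$

has full rank in the sense of Section 2. Yet the product rule gives $x_2=x_1^2$ from zero initial data, so $y\equiv0$.

We show that this obstruction is tied to a small class of kernels. We study systems

$$
x(t)=\int_0^t k(t-t')\,f(x(t'),u(t'))\,dt',\qquad y(t)=h(x(t)), \tag{2}
$$

and write $w$ for the Laplace transform of $k$. Table 1 gives examples.

| System | $w(s)$ |
|---|---|
| $\dot x=f(x,u)$ | $1/s$ |
| $\ddot x+a\dot x=f(x,u)$ | $1/(s^2+as)$ |
| $D^\alpha x=f(x,u)$ | $s^{-\alpha}$ |
| $\int_0^1D^\alpha x\,d\alpha=f(x,u)$ | $\log s/(s-1)$ |
| $\dot x+ax=f(x(t-\tau),u(t-\tau))$ | $e^{-\tau s}/(s+a)$ |
| $\dot x+ax(t-\tau)=f(x,u)$ | $1/(s+ae^{-\tau s})$ |

*Table 1: Examples of the structure (2).*

Our main result is a dichotomy covering all such kernels. After finitely many eigenvalues of $f_x(0,0)$ are excluded, Kalman's theorem holds for analytic systems (2) **if and only if $w$ is transcendental**. In that case, no choice of nonlinear coordinates or of another analytic nonlinearity gives a smaller exact model in this class than linear projection does. The linearization need not be controllable or observable.

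The proof shows that the input-output map determines the transfer functions with independent frequencies. This amounts to excluding identities among the values of $w$ at the subset sums of $s_1,\dots,s_q$. For $q=2$, these are the algebraic addition theorems classified by Weierstrass, see [15]. Here every $q$ is needed.

Operator identities for separable Volterra kernels are studied in [11], and the failure of integration by parts for Volterra integrals is noted in [12]. The loss of invariant manifolds in fractional systems is discussed in [13]. Volterra transfer functions are used in [14] to test the identifiability of delay models. We are not aware of an earlier minimality theorem for (2) with general kernels.

Section 2 states the main result. Section 3 introduces decoupled transfer functions, and Section 4 proves that they are determined by the input-output map. Section 5 derives the dichotomy. Section 6 gives the algorithm, and Section 7 contains examples.

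We use the following notation:

- $[q]=\{1,\dots,q\}$, and $s_S=\sum_{i\in S}s_i$ for $S\subseteq[q]$.
- "Algebraic" and "transcendental" refer to $\mathbb C(s)$ unless another field is named.
- $\mathbb E$ is the field generated over $\mathbb C$ by $s$ and all $e^{\tau s}$ with $\tau\in\mathbb R$.
- A family of sets is *laminar* if any two members are nested or disjoint.

## 2 Problem Setting and Invariant Subspaces

### 2.1 Problem setting

A *kernel* is a real function $k$, not almost everywhere zero, with $e^{-\omega t}k\in L^1(0,\infty)$ for some $\omega\ge0$. Its transform $w$ is bounded on $\operatorname{Re}s\ge\omega$ and tends to zero there as $|s|\to\infty$. We put $\phi=1/w$.

A *system* $\Sigma=(f,h)$ of order $n$ is given by (2), with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The maps $f$ and $h$ are real analytic near the origin and vanish there. We write

$$
A=f_x(0,0),\qquad g(x,u)=f(x,u)-Ax,\qquad \mathcal K(s)=\phi(s)I-A .
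$$

For polynomial $g$ and $h(x)=Cx$, this is a polynomial structured system in the sense of [1]. On every finite interval, (2) has a unique small solution for all sufficiently small $u\in L^\infty$.

Two systems with the same kernel are *equivalent* if, on every finite interval, their outputs agree for all sufficiently small inputs. They are *linearly similar* if an invertible linear change of state coordinates transforms one pair $(f,h)$ into the other near the origin.

### 2.2 Exact projection and the main result

**Definition 1.** A subspace $\mathcal V$ is *invariant* if $f(x,u)\in\mathcal V$ for all small $x\in\mathcal V$ and all small $u$. Let $\mathcal R$ be the smallest invariant subspace. Let $\mathcal O$ be the smallest subspace that contains the range of $h'(x)^\top$ and is preserved by $f_x(x,u)^\top$, for all small $x\in\mathcal R$ and $u$. If $V$ and $W$ have ranges $\mathcal R$ and $\mathcal O$, the *rank* of $\Sigma$ is

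$$
\rho(\Sigma)=\operatorname{rank}W^\top V .
$$

Take a compact singular value decomposition $W^\top V=W_1DV_1^\top$. Put $V_e=VV_1$ and $W_e=WW_1D^{-1}$, and define a system $\hat\Sigma$ of order $\rho(\Sigma)$ by

$$
\hat f(\hat x,u)=W_e^\top f(V_e\hat x,u),\qquad \hat h(\hat x)=h(V_e\hat x). \tag{3}
$$

The following is the usual argument for exact linear reduction, cf. [9].

**Lemma 1.** *For every kernel, $\hat\Sigma$ is equivalent to $\Sigma$. The eigenvalues of its Jacobian at the origin are eigenvalues of $A$. For small $x\in\mathcal R$ and $u$,*

$$
W_e^\top f(x,u)=\hat f(W_e^\top x,u),\qquad h(x)=\hat h(W_e^\top x). \tag{4}
$$

*Proof.* We have $W_e^\top V_e=I$, and the kernel of $W_e^\top$ on $\mathcal R$ is $\mathcal N=\mathcal R\cap\mathcal O^\perp$. For $x\in\mathcal R$, Definition 1 gives $f_x(x,u)\mathcal N\subseteq\mathcal N$ and $h'(x)\mathcal N=0$. Since $x-V_eW_e^\top x\in\mathcal N$, integration along a segment gives (4). Trajectories stay in $\mathcal R$, so $W_e^\top x(t)$ solves the reduced system and has the same output. The reduced Jacobian represents $A$ on $\mathcal R/\mathcal N$. ∎

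**Theorem 1.** *Let $k$ be a kernel.*

**(a)** *If $w$ is transcendental, there is a finite set $\Lambda\subset\mathbb C$, depending only on $k$, with the following property. Let $\Sigma$ and $\tilde\Sigma$ be equivalent systems whose Jacobians $A$ and $\tilde A$ have no eigenvalue in $\Lambda$. Then $\tilde\Sigma$ has order at least $\rho(\Sigma)$. If equality holds, $\tilde\Sigma$ is linearly similar to $\hat\Sigma$.*

**(b)** *The conclusion of (a) holds with $\Lambda=\emptyset$ in each of these cases:*

1. *$w$ is not algebraic over $\mathbb E$;*
2. *$k$ vanishes almost everywhere on some interval $(0,\tau)$ with $\tau>0$;*
3. *$\phi(s)=s+\sum_j b_je^{-\tau_js}$, where the sum is finite and nonconstant and $\tau_j\ge0$.*

**(c)** *If $w$ is algebraic, then for every real $\lambda$ there are quadratic systems with zero output and arbitrarily large rank for which $\lambda$ is the only eigenvalue of $A$.*

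## 3 Volterra Series and Decoupled Transfer Functions

### 3.1 Volterra series representation

Fix directions $u_1,\dots,u_q\in\mathbb R^m$ and formal variables $\varepsilon_1,\dots,\varepsilon_q$. Put $\varepsilon^S=\prod_{i\in S}\varepsilon_i$, and let $[\varepsilon^S]$ denote extraction of this coefficient. Introduce an independent variable $\xi_S$ for each nonempty $S\subseteq[q]$. Define recursively

$$
g_S=[\varepsilon^S]\,g\Big(\sum_{\emptyset\ne U\subsetneq S}\varepsilon^UX_U,\ \sum_i\varepsilon_iu_i\Big),\qquad X_S=(\xi_SI-A)^{-1}g_S . \tag{5}
$$

For a scalar analytic function $\psi(x,u)$ vanishing at the origin, the *decoupled transfer function* is

$$
Y_\psi(\xi)=[\varepsilon^{[q]}]\,\psi\Big(\sum_S\varepsilon^SX_S,\ \sum_i\varepsilon_iu_i\Big).
$$

**Definition 2.** A *laminar function with poles in $P\subset\mathbb C$* is a finite linear combination of products

$$
\prod_{S\in\mathcal T}(\xi_S-\lambda_S)^{-j_S},\qquad \lambda_S\in P,\quad j_S\ge1,
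$$

where $\mathcal T$ is a laminar family, possibly empty.

Distinct products of this form are linearly independent. By (5) and partial fractions, $Y_\psi$ is laminar with poles in the spectrum of $A$.

The next lemma is the growing exponential method, see [16].

**Lemma 2.** *Suppose that, on every finite interval, $\psi(x(t),u(t))$ vanishes for all small inputs. Then, whenever all $\operatorname{Re}s_i$ are large,*

$$
Y_\psi\big((\phi(s_S))_S\big)=0. \tag{6}
$$

*Proof.* Work in the Banach algebra of functions on $(-\infty,0]$ with norm $\|e^{-\omega t}v\|_\infty$. Choose $\omega$ so large that $\|A\|\int_0^\infty|k|e^{-\omega t}\,dt<1$. By the implicit function theorem, $x=k*f(x,u)$ defines an analytic map $u\mapsto x$ near zero.

For inputs supported in $[-T,0]$, this is the solution started from rest at time $-T$. Hence the $q$th derivative of $u\mapsto\psi(x,u)$ at zero vanishes on compactly supported inputs. By continuity, it vanishes on $(u_1e^{s_1t},\dots,u_qe^{s_qt})$ for real $s_i>\omega$.

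Now insert $u=\sum_i\varepsilon_iu_ie^{s_it}$. By induction on $S$, the coefficient of $\varepsilon^S$ in $x$ is $X_Se^{s_St}$, evaluated at $\xi_U=\phi(s_U)$. This gives (6) for real $s_i$, and the identity theorem gives the rest. ∎

### 3.2 Consequence of decoupling

**Lemma 3.** *If $Y_\psi$ is the zero function for all $q$ and all directions, then $\psi$ vanishes on $\mathcal R\times\mathbb R^m$ near the origin.*

*Proof.* Let $\mathcal X$ be the span of all values of all $X_S$, over all $q$, all directions, and all real $\xi$. Take $j$ such values and realize them as $X_{S_1},\dots,X_{S_j}$ with disjoint index sets. Add $l$ further indices with arbitrary directions. For each $S$ not contained in any $S_i$, let $\xi_S\to\infty$, so that $X_S=0$.

By Taylor's formula, $Y_\psi$ is a sum of derivatives of $\psi$ at the origin. Each is applied to vectors $X_U$ and directions $u_i$ whose indices partition $[q]$. The variable $\xi_{S_i}$ now occurs only in $X_{S_i}$.

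For each $i$ in turn, subtract the value at $\xi_{S_i}=\infty$. Only the term containing every $X_{S_i}$ survives, so

$$
\partial_x^j\partial_u^l\psi(0,0)\,[X_{S_1},\dots,X_{S_j};u_{i_1},\dots,u_{i_l}]=0 .
$$

Thus $\psi$ vanishes on $\mathcal X\times\mathbb R^m$.

As $\xi_S$ varies, $X_S$ spans the Krylov space of $A$ and $g_S$. Hence $\mathcal X$ is preserved by $A$ and contains every $g_S$. For $\ell\perp\mathcal X$, we obtain $Y_{\ell^\top g}=\ell^\top g_{[q]}=0$. Applying the first part to $\ell^\top g$ shows that $\mathcal X$ is invariant. Therefore $\mathcal R\subseteq\mathcal X$. ∎

## 4 Decoupling for Transcendental Kernels

Equation (6) involves only $q$ free frequencies, whereas Lemma 3 needs $2^q-1$ free variables. The following theorem closes this gap.

**Theorem 2.** *If $w$ is transcendental, there is a finite set $\Lambda$ such that every laminar function $Y$ with poles outside $\Lambda$ that satisfies (6) is zero. In the cases of Theorem 1(b), one may take $\Lambda=\emptyset$.*

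Section 4.1 treats transforms that are not algebraic over $\mathbb E$, and Section 4.2 treats the others. Section 4.3 removes $\Lambda$ for kernels with a dead time.

### 4.1 Transforms that are not algebraic over $\mathbb E$

Let $\mathcal B$ be the ring of functions that are holomorphic on some right half-plane and bounded there by $C|s|^Ne^{N\operatorname{Re}s}$ for some $C,N$. It is closed under differentiation. For nonzero $F\in\mathcal B$, put

$$
\operatorname{tp}F=\limsup_{s\to+\infty}s^{-1}\log|F(s)|\in\mathbb R .
$$

**Lemma 4.** **(a)** *Given finitely many nonzero $F\in\mathcal B$, there are points $\gamma_n$ with $\operatorname{Re}\gamma_n\to\infty$ such that each $(F'/F)(\cdot+\gamma_n)$ converges locally uniformly to the constant $\operatorname{tp}F$.*

**(b)** *Let $F_c\in\mathcal B$ depend holomorphically on $c$ in a connected domain, with a common half-plane and bound. If the family is not identically zero, then $\operatorname{tp}F_c$ is almost everywhere constant.*

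The proof is given in Appendix A.

**Proposition 1.** *If $w$ is not algebraic over $\mathbb E$, then the functions $w(s_S)$, $\emptyset\ne S\subseteq[q]$, are algebraically independent.*

*Proof.* We add one shift at a time, as in the cube constructions of ergodic theory [18].

*Claim.* Any finite list of distinct monomials

$$
s^le^{\tau s}\prod_{S\subseteq[p]}w(s+c_S)^{j_S},\qquad \tau\in\mathbb R, \tag{7}
$$

is linearly independent in $s$ for almost every $c\in\mathbb C^p$ with $\operatorname{Re}c_i>0$.

For $p=0$, this is the hypothesis. For $p\ge1$, it suffices to find one such $c$, because the Wronskian is holomorphic in $(s,c)$.

Let $F_1,\dots,F_M$ be the monomials of bounded degree in $w(s+c_S)$, $S\subseteq[p-1]$. Let $v_1,\dots,v_N$ be their products with $s^le^{\tau s}$, for $l$ up to a fixed bound and $\tau$ in a fixed finite set. The span of these last factors is translation invariant. It therefore suffices to make the functions $F_i(s)v_j(s+c_p)$ independent.

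Let $\Delta_j$ be the Wronskian of $v_1,\dots,v_j$, with $\Delta_0=1$. By induction and Lemma 4(b), for almost every $(c_1,\dots,c_{p-1})$ all $\Delta_j$ are nonzero, and the numbers

$$
\theta_j=\operatorname{tp}\Delta_j-\operatorname{tp}\Delta_{j-1}
$$

have fixed real values. Apply the induction hypothesis again, now with these frequencies. We can thus fix $(c_1,\dots,c_{p-1})$ so that, in addition, the $F_i$ are linearly independent over $\mathbb C[s,e^{\theta_1s},\dots,e^{\theta_Ns}]$.

By the classical Frobenius factorization, the span of the $v_j$ is the solution space of

$$
\Big(\frac d{ds}-\beta_N\Big)\cdots\Big(\frac d{ds}-\beta_1\Big)v=0,\qquad 
\beta_j=\frac{\Delta_j'}{\Delta_j}-\frac{\Delta_{j-1}'}{\Delta_{j-1}} .
$$

Lemma 4(a) gives points $\gamma_n$ with $\beta_j(\cdot+\gamma_n)\to\theta_j$ locally uniformly. Suppose that every choice $c_p=\gamma_n$ admits a nontrivial relation

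$$
\sum_iF_i(s)\,v_{i,n}(s+\gamma_n)=0,\qquad v_{i,n}\in\operatorname{span}\{v_1,\dots,v_N\}.
$$

Normalize the joint initial data of the $v_{i,n}(\cdot+\gamma_n)$ at a fixed point, and pass to a convergent subsequence. By continuous dependence, these functions converge to solutions $e_i$ of $\prod_j(d/ds-\theta_j)e=0$, not all zero. Then $\sum_iF_ie_i=0$, contradicting the independence of the $F_i$. This proves the claim.

Finally, view a relation among the $w(s_S)$ as a polynomial in those with $q\in S$. Apply the claim with $s=s_q$ and $c_i=s_i$. All coefficients vanish, and induction on $q$ finishes the proof. ∎

A laminar function is rational in $\xi$. Hence Theorem 2 holds in this case with $\Lambda=\emptyset$.

### 4.2 Transforms that are algebraic over $\mathbb E$

Now let $w$ be transcendental, but algebraic over $\mathbb E$. Then $\phi$ is algebraic over $\mathbb C(s,e^{\tau_1s},\dots,e^{\tau_rs})$ for some rationally independent real numbers $\tau_l$. Choose them so that its degree $d$ is as small as possible.

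We treat the exponentials as separate coordinates. Let

$$
G=\mathbb C\times(\mathbb C^*)^r,\qquad (s,z)+(s',z')=(s+s',zz').
$$

Let $\Pi\in\mathbb C[s,z^{\pm1},\xi]$ be irreducible with $\Pi(s,e^{\tau_1s},\dots,e^{\tau_rs},\phi(s))=0$. The roots of $\Pi(a,\cdot)$ are called the *roots over* $a\in G$. Its coefficients define a nonconstant rational map $\pi:G\dashrightarrow\mathbb P^d$. They vanish simultaneously only in codimension at least two.

**Lemma 5.** *There is a finite set $\Lambda$ such that, for each $\lambda\notin\Lambda$, the hypersurface $\Pi(\cdot,\lambda)=0$ has an irreducible component $H_\lambda$ with the following properties. For all $\lambda,\lambda'\notin\Lambda$:*

**(a)** *the map $H_{\lambda'}\times H_\lambda\to G$, $(b,a)\mapsto b-a$, is dominant;*

**(b)** *$\pi$ is nonconstant on $b-H_\lambda$, both for almost every $b\in H_{\lambda'}$ and for almost every $b\in G$.*

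*Proof.* Call an irreducible hypersurface *oblique* if it is neither of the form $\{s=\text{const}\}$ nor defined by an equation in $z$ alone. If $\Pi(\cdot,\lambda)=0$ has no oblique component, then $\Pi(\cdot,\lambda)$ is a function of $s$ times a function of $z$. This is a rank-one condition on its coefficients, so it holds for finitely many $\lambda$ or for all.

If it holds for all $\lambda$, irreducibility makes $\Pi$, up to a unit, independent of $z$ or of $s$. The first option makes $w$ algebraic. The second gives $\sum_jc_j(s)w(s)^j=0$, where the $c_j$ are exponential sums and $c_0\ne0$. On a vertical line, the $c_j$ are bounded and $w\to0$. So the nonzero trigonometric polynomial $c_0$ tends to zero, which is impossible. Outside a finite set we can therefore choose $H_\lambda$ oblique.

Near a general point, an oblique hypersurface is a graph $s=\mu(\log z)$, where $\mu$ is nonconstant and algebraic in $z$. Such a $\mu$ is not affine. Hence two oblique hypersurfaces have different tangent hyperplanes at general points, in the coordinates $(s,\log z)$. This proves (a).

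For (b), call a pair $(H',H)$ of oblique hypersurfaces *bad* if $\pi(b-a)$ is independent of $a$ on $H'\times H$. If a bad pair exists, fix one. Its hypersurfaces $b-H$, for general $b\in H'$, cover a dense Zariski open set. So the image of $\pi$ is a curve.

Through a point where $d\pi\ne0$, there passes at most one irreducible hypersurface on which $\pi$ is constant. Consequently, all but finitely many such hypersurfaces are translates of $-H$. Now $\pi$ is constant on each $H_\lambda$, since $\Pi(\cdot,\lambda)=0$ cuts out a proper hyperplane section of the image curve. Also, a given hypersurface equals $H_\lambda$ for at most $d$ values of $\lambda$. After enlarging $\Lambda$ by a finite set, every $H_\lambda$ is thus a translate of $-H$.

Suppose that $(H_{\lambda'},H_\lambda)$ is still bad. Then $\pi$ is constant on infinitely many hypersurfaces $b-H_\lambda$, so $-H_\lambda$ is also a translate of $-H$. Hence $-H_\lambda=H_{\lambda'}+c$ for some $c\in G$. The function $\pi(b+b'+c)$ on $H_{\lambda'}\times H_{\lambda'}$ is then symmetric and independent of $b'$, so it is constant. By (a), $\pi$ is constant, a contradiction.

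This proves (b) on $H_{\lambda'}$. Nonconstancy for one $b$ implies it for general $b\in G$. ∎

In case 3 of Theorem 1(b), we have $\phi=s+c(z)$ with a nonconstant Laurent polynomial $c$. Every $H_\lambda=\{s+c(z)=\lambda\}$ is oblique, and for $a\in H_\lambda$,

$$
\phi(b-a)=s_b-\lambda+c(z_a)+c(z_b/z_a).
$$

This is nonconstant in $z_a$ for general $z_b$. So Lemma 5 holds there with $\Lambda=\emptyset$.

**Lemma 6.** *If $Y$ satisfies (6), then for general $(a_1,\dots,a_q)\in G^q$ it vanishes for every choice of roots $\xi_S$ over the points $a_S=\sum_{i\in S}a_i$.*

*Proof.* The functions $s_i$ and $e^{\tau_ls_i}$ are algebraically independent. So (6) is an identity of algebraic functions on $G^q$, valid for some choice of branches. We show that analytic continuation reaches every choice.

Let $B\subset G$ be the locus where the leading coefficient or the discriminant of $\Pi$ vanishes. Meridians of $B$ generate the kernel of the map from the fundamental group of $G\setminus B$ to that of $G$, which is $\mathbb Z^r$. Hence $\mathbb Z^r$ permutes the orbits of this kernel on the roots, and $N\mathbb Z^r$ fixes each orbit for $N=d!$.

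By minimality of $d$, the polynomial $\Pi(s,z^N,\xi)$ is irreducible over $\mathbb C(s,z)$. The loops with class in $N\mathbb Z^r$ therefore act transitively. It follows that the meridians already generate a transitive group.

For $S\ne U$, the homomorphism $(a_S,a_U):G^q\to G^2$ is surjective. So the divisors $\{a_S\in B\}$ and $\{a_U\in B\}$ have no common component. Any meridian of $B$ thus lifts to a meridian of $\{a_S\in B\}$ around a point lying on none of the other divisors. This loop changes only the branch at $S$. The branches can therefore be chosen independently. ∎

**Proposition 2.** *Theorem 2 holds with the set $\Lambda$ of Lemma 5.*

*Proof.* We use the factorization of a tree expression at a pole, a device familiar from scattering amplitudes. Let $P$, disjoint from $\Lambda$, be a finite set containing the poles. Call $a\in G$ *good* if $\Pi(a,\cdot)$ has degree $d$ and no root in $P$. Good points form a dense Zariski open set.

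For a nonempty finite set $I$, let $\mathcal L_I$ be the space of laminar functions with poles in $P$ in the variables $\xi_S$, $\emptyset\ne S\subsetneq I$. Say that $Z\in\mathcal L_I$ *vanishes over* $b$ if it is zero for every choice of roots, whenever $a_I=b$ and all these $a_S$ are good. Call $b$ *$I$-regular* if only $Z=0$ vanishes over $b$.

*Claim.* Almost every point of $G$, and almost every point of each $H_{\lambda'}$ with $\lambda'\in P$, is $I$-regular.

For $|I|=1$, the space $\mathcal L_I$ consists of constants and the claim is clear. Let $|I|\ge2$. By induction, Lemma 5, and Fubini's theorem, almost every $b$ in $G$ or in $H_{\lambda'}$ has two properties for each $\lambda\in P$:

- $\pi$ is nonconstant on $b-H_\lambda$;
- for almost every $a\in H_\lambda$, both $a$ and $b-a$ are regular for all smaller index sets.

Here we used that a dominant map pulls null sets back to null sets.

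Fix such a $b$, and suppose that $Z\ne0$ vanishes over it. Then $Z$ is not constant. Choose an inclusion-maximal set $S$ whose variable occurs in $Z$, and put $S'=I\setminus S$. Let $\lambda$ be a pole in $\xi_S$, let $j$ be its order, and let $Z_0\ne0$ be the coefficient of $(\xi_S-\lambda)^{-j}$. By laminarity and maximality, $Z_0$ is a rational function of $\xi_{S'}$ with values in $\mathcal L_S\otimes\mathcal L_{S'}$.

Take $a\in H_\lambda$ as in the second property, with neither $\Pi(a,\cdot)$ nor $\Pi(b-a,\cdot)$ identically zero. Let $\nu\notin P$ be a root over $b-a$. Consider the configurations with

$$
a_S=a,\qquad a_{S'}=b-a .
$$

Every nonempty proper subset $U\ne S,S'$ of $I$ splits $S$ or $S'$. So $a_U$ ranges over all of $G$ on these configurations, and it is good on a dense set of them.

Approach a configuration in which all these $a_U$ are good through good configurations with total $b$. By continuity of roots, we may let $\xi_S\to\lambda$ and $\xi_{S'}\to\nu$, and let each other $\xi_U$ tend to any prescribed root. In the limit, $(\xi_S-\lambda)^jZ=0$ shows that $Z_0(\nu)$ vanishes at those roots.

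Since $a$ is $S$-regular and $b-a$ is $S'$-regular, evaluation is injective on both tensor factors. It is therefore injective on their tensor product, and $Z_0(\nu)=0$.

As $a$ varies, $\nu$ takes infinitely many values, because otherwise $\pi$ would be constant on $b-H_\lambda$. Hence $Z_0=0$. This contradiction proves the claim.

Finally, let $Y$ satisfy (6). By Lemma 6 and the claim, $Y$ becomes the zero function when $\xi_{[q]}$ is set equal to a root over $b$, for almost every $b\in G$. These roots take infinitely many values, so $Y=0$. ∎

### 4.3 Kernels with a dead time

**Proposition 3.** *If $\tau=\inf\operatorname{supp}k>0$, then Theorem 2 holds with $\Lambda=\emptyset$.*

*Proof.* By Proposition 1, we may assume that $w$ is algebraic over $\mathbb E$. As $s\to+\infty$, each nonzero coefficient of its equation is asymptotic to a multiple of some $s^le^{\theta s}$. The Newton polygon then gives

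$$
w(s)\sim c\,e^{-\tau's}s^{-\beta},\qquad c\ne0,\quad\tau'\in\mathbb R,\quad\beta\in\mathbb Q. \tag{8}
$$

We have $\tau'=\tau$ because $\operatorname{tp}w=-\tau$, see Appendix A. We have $\beta>0$ because $e^{\tau s}w(s)\to0$.

Suppose that $Y\ne0$ satisfies (6). Expand it at infinity as a convergent series $\sum_\kappa y_\kappa\prod_S\xi_S^{-\kappa_S}$. Each exponent vector $\kappa$ with $y_\kappa\ne0$ has laminar support. Define its *depths* by $\delta_i=\sum_{S\ni i}\kappa_S$.

On a suitable open set of positive vectors $\theta$, a single depth vector minimizes $\sum_i\delta_i\theta_i$. Among the exponent vectors with these depths, let $\mathcal A$ be the finite set with least $M=\sum_S\kappa_S$. Put $s=R\theta$ and let $R\to\infty$. The leading term of (6) gives

$$
\sum_{\kappa\in\mathcal A}y_\kappa\prod_S\theta_S^{-\beta\kappa_S}=0. \tag{9}
$$

By analyticity, (9) holds for all positive $\theta$. We show that one of its terms can be made dominant.

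For $\kappa\in\mathcal A$, put $D(i,j)=\sum_{S\ni i,j}\kappa_S$. Laminarity gives

$$
D(i,l)\ge\min\{D(i,j),D(j,l)\}. \tag{10}
$$

Moreover, $D$ determines $\kappa$. Indeed, the sets containing $i$, listed with multiplicity, are $\{j:D(i,j)\ge p\}$ for $1\le p\le\delta_i$.

For a given numbering of the indices, put $e_1=0$ and $e_j=\max_{l<j}D(l,j)$. Choose the numbering and $\kappa\in\mathcal A$ together so that $(e_2,\dots,e_q)$ is lexicographically largest. This is the greedy ordering of Prim's algorithm. We claim that

$$
D(l,j)=\min\{e_{l+1},\dots,e_j\}\qquad(l<j). \tag{11}
$$

If $D(l,j)>e_p$ for some $l<p\le j$, then moving $j$ to position $p$ would increase the sequence. This gives "$\le$".

For the converse, use induction on $j$ and choose $l<j$ with $D(l,j)=e_j$. If $l<j-1$, the inequality just proved and the induction hypothesis give $e_j\le D(l,j-1)$. Then (10) gives $D(j-1,j)\ge e_j$, which is also true if $l=j-1$. Chaining (10) proves (11).

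For this numbering, (11) shows that only one $\kappa\in\mathcal A$ attains the largest sequence. Put $\theta_j=t^{(M+1)^{q-j}}$ and let $t\to\infty$. The product belonging to each $\kappa$ in (9) is asymptotic to

$$
t^{-\beta\sum_j(M+1)^{q-j}(\delta_j-e_j)},\qquad 0\le\delta_j-e_j\le M .
$$

The depths are common to all terms. Hence the term with the largest sequence dominates all others, contradicting (9). ∎

This completes the proof of Theorem 2.

**Remark 1.** The asymptotic form (8) holds for every transform that is algebraic over $\mathbb E$. Hence $s^{-\alpha}$ with irrational $\alpha$, $\log s/(s-1)$, $e^{-\sqrt s}$, and $1/\cosh\sqrt s$ all fall under case 1 of Theorem 1(b). In particular, no eigenvalue is excluded for any transcendental transform in Table 1.

## 5 Minimality, Uniqueness, and the Algebraic Case

### 5.1 Proof of Theorem 1(a) and (b)

Run $\Sigma$ and $\tilde\Sigma$ in parallel with the same input. Let $\mathcal S\subseteq\mathbb R^n\times\mathbb R^{\tilde n}$ be the smallest invariant subspace of this joint system. Apply Lemma 2, Theorem 2, and Lemma 3 to each component of $h(x)-\tilde h(\tilde x)$. This gives

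$$
h(x)=\tilde h(\tilde x)\qquad\text{for small }(x,\tilde x)\in\mathcal S. \tag{12}
$$

The first projection of $\mathcal S$ is invariant, and so is $\mathcal R\times\mathbb R^{\tilde n}$. Therefore this projection equals $\mathcal R$.

Let $\mathcal Z=\{z:(z,0)\in\mathcal S\}$. Differentiate (12) and the invariance relation of $\mathcal S$ in a direction $(z,0)\in\mathcal S$. For small $x\in\mathcal R$ and $u$, we obtain

$$
h'(x)\mathcal Z=0,\qquad f_x(x,u)\mathcal Z\subseteq\mathcal Z .
$$

Hence $\mathcal O\subseteq\mathcal Z^\perp$, so $W_e^\top\mathcal Z=0$. Consequently,

$$
L\tilde x:=W_e^\top x\qquad\text{for }(x,\tilde x)\in\mathcal S
$$

is a well-defined linear map from a subspace of $\mathbb R^{\tilde n}$ onto $\mathbb R^{\rho(\Sigma)}$. Thus $\tilde n\ge\rho(\Sigma)$.

If equality holds, $L$ is an isomorphism defined on all of $\mathbb R^{\tilde n}$. The invariance of $\mathcal S$, together with (4) and (12), then gives

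$$
L\tilde f(\tilde x,u)=\hat f(L\tilde x,u),\qquad \tilde h(\tilde x)=\hat h(L\tilde x).\qquad∎
$$

### 5.2 Proof of Theorem 1(c)

Let $w$ be algebraic, and put $R=1/(\phi-\lambda)$. The functions $R(s)$, $R(t)$, and $R(s+t)$ are algebraic over $\mathbb C(s,t)$. So they satisfy a nonzero real polynomial relation

$$
Q(R(s),R(t),R(s+t))=0,\qquad Q(a,b,c)=\sum_{0\le i,j,l\le N}Q_{ijl}\,a^ib^jc^l .
$$

Multiplying by $Q(b,a,c)$ makes $Q$ symmetric in $a$ and $b$. Multiplying by a power of $c$ makes its degree $D$ in $c$ as large as we wish.

Consider the system with states $p_0,\dots,p_N,\eta_0,\dots,\eta_N$ and right-hand sides

$$
f_{p_i}=\lambda p_i+p_{i-1},\qquad f_{\eta_l}=\lambda\eta_l+\eta_{l+1}+\sum_{i,j}Q_{ijl}\,p_ip_j, \tag{13}
$$

where $p_{-1}=u_1$ and $\eta_{N+1}=u_2$ are the inputs. The quadratic terms contribute a double convolution to $\eta_0$. Its transform is

$$
R(s)R(t)R(s+t)\,Q(R(s),R(t),R(s+t))=0 .
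$$

So with $u_2$ removed, the output $y=\eta_0$ vanishes identically.

However, $\mathcal R$ contains the whole $p$-space. By the symmetry of $Q$, it also contains an $\eta$-vector whose last nonzero entry has index $D$. Applying $A-\lambda I$ repeatedly shows that it contains the coordinate directions of $\eta_0,\dots,\eta_D$. The space $\mathcal O$ contains the whole $\eta$-space. Hence $\rho\ge D+1$. ∎

### 5.3 Systems with a minimal linearization

For these systems, the exceptional set disappears for every kernel.

**Theorem 3.** *Let $k$ be a kernel. The transform $w$ is transcendental if and only if any two equivalent systems with controllable and observable linearizations are linearly similar.*

*Proof.* Let $w$ be algebraic. Take (13) with both inputs and with the outputs $p_N$ and $\eta_0$. Its linearization is controllable and observable. The system is equivalent to this linearization, but is not linearly similar to it.

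Let $w$ be transcendental. By Lemma 2 with $q=1$ and Kalman's theorem [3], we may assume that the linearizations coincide. Suppose that the Taylor expansions of $(f,h)$ and $(\tilde f,\tilde h)$ agree below degree $q\ge2$. Denote the differences of their $q$th derivatives by $f_q$ and $h_q$. With $C=h'(0)$, Lemma 2 gives

$$
h_q[X_{\{1\}},\dots,X_{\{q\}}]+C(\xi_{[q]}I-A)^{-1}f_q[(X_{\{1\}},u_1),\dots,(X_{\{q\}},u_q)]=0
$$

at $\xi_S=\phi(s_S)$.

The singletons and $[q]$ form a laminar family. Theorem 2, applied with one pole outside $\Lambda$, shows that the corresponding functions $\phi(s_S)$ are algebraically independent. So the identity holds for independent $\xi_S$. By controllability, each pair $(X_{\{i\}},u_i)$ ranges over a spanning set of $\mathbb R^{n+m}$. Letting $\xi_{[q]}\to\infty$ gives $h_q=0$, and observability then gives $f_q=0$. Induction on $q$ finishes the proof. ∎

## 6 Determining Minimal-Order Models

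The bases in [1] are built from the leading Volterra kernels. Their columns lie in the complexifications of $\mathcal R$ and $\mathcal O$, and $A$ preserves $\mathcal R$. Thus, for the structure (2), the rank used in [1] is at most $\rho(\Sigma)$. Under the hypotheses of Theorem 1(a), it is therefore a lower bound on the order of every exact model in that class.

To reach $\rho(\Sigma)$, we feed the vectors already computed back into the nonlinearity. All draws below are independent and absolutely continuous. The frequency $\sigma$ is drawn from a real interval on which $\mathcal K(\sigma)$ is defined and invertible.

**Algorithm 1: Construction of an exact reduced model.**

1. **Input:** $\mathcal K(s)$, a polynomial map $g$, and an output matrix $C$. Start with empty $V$ and $W$.
2. Draw $\sigma$, $u$, and $x\in\operatorname{range}V$. Compute $\mathcal K^{-1}(\sigma)g(x,u)$. If this vector is not in $\operatorname{range}V$, append it to $V$ and repeat this step.
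3. Draw $\sigma$, $u$, $c$, $x\in\operatorname{range}V$, and $p\in\operatorname{range}W$. Compute $\mathcal K^{-\top}(\sigma)\big(C^\top c+g_x(x,u)^\top p\big)$. If this vector is not in $\operatorname{range}W$, append it to $W$ and repeat this step.
4. Compute the compact singular value decomposition of $W^\top V$.
5. **Output:** the reduced model (3).

**Theorem 4.** *In exact arithmetic, Algorithm 1 uses at most $2n+2$ linear solves. With probability one, it finds $\operatorname{range}V=\mathcal R$ and $\operatorname{range}W=\mathcal O$.*

*Proof.* Each loop appends at most $n$ vectors. In step 2, let $\mathcal V\subseteq\mathcal R$ be the current range, and let $\mathcal V'$ be the span of all possible new vectors. Since $\phi$ is nonconstant, $\mathcal V'$ is the smallest subspace preserved by $A$ that contains $g(\mathcal V,\mathbb R^m)$. In particular, $\mathcal V'\subseteq\mathcal R$.

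If $\mathcal V'\not\subseteq\mathcal V$, analyticity shows that the new vector lies outside $\mathcal V$ with probability one. Otherwise $\mathcal V'$ is invariant, so $\mathcal R\subseteq\mathcal V'\subseteq\mathcal V$.

In step 3, let $\mathcal W\subseteq\mathcal O$ be the current range. The possible new vectors span the smallest subspace preserved by $A^\top$ that contains $\operatorname{range}C^\top$ and all $g_x(x,u)^\top\mathcal W$ with $x\in\mathcal R$. This subspace lies in $\mathcal O$. If it lies in $\mathcal W$, it satisfies the conditions defining $\mathcal O$, so $\mathcal W=\mathcal O$. Otherwise the loop continues with probability one. ∎

## 7 Examples

### 7.1 An arbitrarily small delay

Take $f$ and $h$ from (1), and let $e_i$ denote the coordinate vectors. The input gives $e_1\in\mathcal R$, the bilinear term gives $e_2$, and the quadratic term gives $e_3$. The vectors $e_3$ and $f_x^\top e_3=(-2x_1,1,-1)^\top$ span $\mathbb R^3$ as $x_1$ varies. Hence $\rho=3$.

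The ordinary differential equation has zero output. In contrast, for any $\tau>0$ and $\epsilon\ne0$, each of

$$
\dot x(t)=f(x(t-\tau),u(t-\tau)),\qquad \dot x(t)+\epsilon x(t-\tau)=f(x(t),u(t))
$$

has minimal order three among all analytic systems with the same kernel.

### 7.2 The leading kernels do not suffice

Let $f=(u-x_1,\ x_1^2-x_2,\ \dots,\ x_{n-1}^2-x_n)^\top$ and $y=x_n$, with $n\ge3$. All leading transfer functions of [1] vanish. Yet $\mathcal R=\mathcal O=\mathbb R^n$, so the minimal order is $n$ for every kernel in Theorem 1(b). The nested sampling in Algorithm 1 is therefore needed.

### 7.3 More than one kernel

Theorem 1 does not extend to arbitrary delay matrices, even for linear systems. Put $z=e^{-s}$ and $p=1/(s+1)$, and take

$$
\mathcal K(s)=\begin{bmatrix}s+1&-z&1\\-1&s+1&0\\-z&0&s+1\end{bmatrix},\qquad B=C^\top=e_1 .
$$

Then

$$
\mathcal K^{-1}B=(p,\ p^2,\ zp^2)^\top,\qquad C\mathcal K^{-1}=(p,\ zp^2,\ -p^2).
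$$

Both vectors have linearly independent entries, so the system is reachable and observable in the sense of [2]. Nevertheless, Galerkin projection onto $e_1$ reproduces its transfer function $p$. This is a counterexample to Conjecture 3.1 as stated in the preprint [2].

## 8 Conclusions

For analytic systems with one scalar kernel, started at an equilibrium, transcendence of the kernel's transform decides whether Kalman's realization theorem holds outside a finite set of eigenvalues. When it holds, the minimal order is a rank, and a linear projection gives the minimal model, unique up to linear similarity.

Two questions remain. First, we do not know whether the exceptional set $\Lambda$ is ever necessary. Our proof needs it only for some transforms that are algebraic over $\mathbb E$ and have no dead time. Second, the results concern exact reduction. They give no error bound when nonzero singular values are discarded.

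## References

1. P. Goyal, I. Pontes Duff, P. Benner, *Dominant subspaces of high-fidelity nonlinear structured parametric dynamical systems and model reduction*, arXiv:2301.09484.
2. P. Benner, P. Goyal, I. Pontes Duff, *Identification of dominant subspaces for linear structured parametric systems and model reduction*, arXiv:1910.13945 (2019).
3. R. E. Kalman, *Mathematical description of linear dynamical systems*, J. SIAM Control 1 (1963).
4. A. J. Mayo, A. C. Antoulas, *A framework for the solution of the generalized realization problem*, Linear Algebra Appl. 425 (2007).
5. C. Beattie, S. Gugercin, *Interpolatory projection methods for structure-preserving model reduction*, Systems Control Lett. 58 (2009).
6. H. J. Sussmann, *Existence and uniqueness of minimal realizations of nonlinear systems*, Math. Systems Theory 10 (1977).
7. E. D. Sontag, *Polynomial Response Maps*, Springer, 1979.
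8. P. D'Alessandro, A. Isidori, A. Ruberti, *Realization and structure theory of bilinear dynamical systems*, SIAM J. Control 12 (1974).
9. A. Ovchinnikov, I. Pérez Verona, G. Pogudin, M. Tribastone, *CLUE: exact maximal reduction of kinetic models by constrained lumping of differential equations*, Bioinformatics 37 (2021).
10. M. Redmann, *Tree-based solution representations for quadratic bilinear systems and their consequences in model order reduction*, arXiv:2607.07841.
11. L. Guo, R. Gustavson, Y. Li, *An algebraic study of Volterra integral equations and their operator linearity*, arXiv:2008.06756.
12. F. A. Harang, S. Tindel, X. Wang, *Volterra equations driven by rough signals 2: higher order expansions*, arXiv:2102.10119.
13. S. Bhalekar, M. Patil, *Nonexistence of invariant manifolds in fractional order dynamical systems*, arXiv:1912.09668.
14. G. Szlobodnyik, G. Szederkényi, *Structural identifiability analysis of nonlinear time delayed systems with generalized frequency response functions*, Kybernetika 57 (2021).
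15. M. B. Villarino, *Algebraic addition theorems*, arXiv:1212.6471.
16. W. J. Rugh, *Nonlinear System Theory: The Volterra/Wiener Approach*, Johns Hopkins University Press, 1981.
17. M. Rosenblum, J. Rovnyak, *Topics in Hardy Classes and Univalent Functions*, Birkhäuser, 1994.
18. B. Host, B. Kra, *Nonconventional ergodic averages and nilmanifolds*, Ann. of Math. 161 (2005).

## Appendix A. Proof of Lemma 4

We use two classical consequences of the canonical factorization and the Paley–Wiener theorem, see [17].

First, let $F\ne0$ be holomorphic with $|F|\le1$ on $\operatorname{Re}s>0$, and let $a_j$ be its zeros. Its canonical factorization has exponential factor $e^{s\operatorname{tp}F}$. Logarithmic differentiation gives

$$
\Big|\frac{F'}{F}(s)-\operatorname{tp}F\Big|\le\sum_j\frac{2\operatorname{Re}a_j}{|s-a_j|\,|s+\bar a_j|}+\int_{\mathbb R}\frac{d\mu(y)}{|s-iy|^2}, \tag{14}
$$

where $\mu$ is a positive measure and

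$$
\sum_j\frac{\operatorname{Re}a_j}{1+|a_j|^2}+\int_{\mathbb R}\frac{d\mu(y)}{1+y^2}<\infty .
$$

Second, if $F\ne0$ is the absolutely convergent Laplace transform of $K$, then $\operatorname{tp}F=-\inf\operatorname{supp}K$.

**(a)** Multiply each $F$ by a constant times $s^{-N}e^{-Ns}$ and translate, so that (14) applies. This does not affect the assertion.

On the disc $|s-2R|<R$, we have $|s+\bar a_j|\ge c(R+|a_j|)$ and $|s-iy|\ge c(R+|y|)$ for an absolute constant $c>0$. The area mean of $|s-a_j|^{-1}$ over this disc is at most $C/(R+|a_j|)$. Hence the mean of the left side of (14) is at most a constant times

$$
\sum_j\frac{\operatorname{Re}a_j}{R^2+|a_j|^2}+\int_{\mathbb R}\frac{d\mu(y)}{R^2+y^2},
$$

which tends to zero as $R\to\infty$.

Fix $n$ and take $R$ large. Disjoint discs of radius $n$ fill a fixed proportion of the large disc. On one of them, with center $\gamma_n$, the area integrals of $|F'/F-\operatorname{tp}F|$ are below $1/n$ for all the given $F$.

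A zero of $F$ within distance $n-1$ of $\gamma_n$ would contribute at least $2\pi$ to this integral. This follows by applying the argument principle on the circles of radius less than one around it. So there is no such zero, and the mean value inequality gives

$$
|F'/F-\operatorname{tp}F|\le\frac1{\pi n}\qquad\text{on }|s-\gamma_n|<n-2 .
$$

**(b)** After multiplication by a common factor $s^{-N-2}e^{-Ns}$, we have $F_c=O(|s|^{-2})$ uniformly. Thus $F_c$ is the Laplace transform of a continuous function $K_c(t)$ that is holomorphic in $c$.For almost every $c$, we have $K_c(t)\ne0$ at every rational $t$ for which $c'\mapsto K_{c'}(t)$ is not identically zero. For these $c$, the support of $K_c$ is the same. Hence $\operatorname{tp}F_c$ is the same as well. ∎
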